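# A rough simulator is enough: How accurate must a hint be in reinforcement learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which an adversary chooses both the losses and the transitions, and the learner receives an imperfect simulator before each episode. Without a simulator, regret can stay linear for a number of episodes exponential in the horizon $H$. Guarantees that treat the simulator's error $\varepsilon$ as a corruption pay for it in each of the $T$ episodes, so they are also linear. We ask whether a simulator of *fixed* accuracy avoids both costs.

Consider a class of $N$ policies with spanning capacity $C$ on a state space of any size, and let $d=CH$. We show that:

1. If $\varepsilon\le d^{-b}$ with $b>3/2$, then regret $\widetilde O\big(\sqrt{d\ln N}\,T^{\frac12+\frac{3}{8b-6}}\big)$ is achievable. No bound polynomial in $d$ and $\ln N$ has an exponent below $\frac12+\frac1{4b+2}$.
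2. As consequences, such a simulator makes online agnostic reinforcement learning polynomially learnable, and tabular MDPs whose transitions are perturbed by an inverse polynomial amount in every episode are polynomially learnable with no simulator.
3. For constant $\varepsilon$, quasi-polynomially many episodes suffice if the simulator is deterministic, but not if it is random.

The main tool is an estimator that plants the real trajectory in one sample of the simulator and cancels the simulator's bias to any prescribed order.

## 1 Introduction

A prediction of the coming round can reduce regret in many online problems (Rakhlin and Sridharan, 2013; Wei and Luo, 2018). Wei, Luo and Agarwal (2020) determined what such hints are worth in contextual bandits: a loss predictor with total squared error $\mathcal E$ gives regret of order $\min\{\sqrt T,\sqrt{\mathcal E}\,T^{1/4}\}$. In their setting the learner knows the probability of every action it takes. A doubly robust estimator is therefore unbiased however poor the hint is, and the hint's error enters the estimate only through its variance.

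In reinforcement learning the natural hint is a simulator. The learner now needs the hint to tell it how likely each policy is to reach each state, so errors create bias. Doing without the hint is expensive. If transitions change adversarially, even a tabular MDP requires $2^{\Omega(H)}$ episodes (Tian et al., 2021). If the MDP is fixed but has many states, online learning can require superpolynomially many episodes for policy classes that are easy with an exact simulator (Jia et al., 2023). Treating the error as a corruption is expensive too. The bound of Jin et al. (2023) for adversarial tabular MDPs is $\widetilde O(\sqrt T+\sum_t\varepsilon_t)$, where $\varepsilon_t$ is the distance of episode $t$ from a nominal model. For a model of fixed accuracy, this is linear in $T$.

We show that *the accuracy of a simulator need not improve with the number of episodes, or with the accuracy we want from the learned policy*. An inverse polynomial in the size of the problem is enough. Our contributions are as follows (see Table 1).

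**Table 1.** Main results. Here $\varepsilon$ is the simulator's error per episode and $d=CH$. The last two columns count the episodes needed to reach a small constant average regret.

| | Accurate simulator, $\varepsilon\le d^{-b}$ with $b>3/2$ | Deterministic simulator, $\varepsilon\ge2$ | Random simulator, constant $\varepsilon$ |
|---|---|---|---|
| Lower bound | regret exponent $\frac12+\frac1{4b+2}$ [Theorem 1] | $d^{\Omega(\varepsilon)}$ [Theorem 3] | $\exp(\exp(\Omega(\sqrt{\ln d})))$ [Theorem 2] |
| Upper bound, adversarial | regret $\widetilde O(\sqrt{d\ln N}\,T^{\frac12+\frac3{8b-6}})$ [Corollary 5] | $d^{O(\varepsilon\ln^2H)}\ln N$ [Theorem 8] | |
| Upper bound, stochastic | $\widetilde O\big((d\ln N/\delta^2)^{1+\frac3{4b-6}}\big)$ episodes for a $\delta$-optimal policy [Theorem 7] | as above | |

- (Section 3) For every integer $k$, we give an algorithm with regret $\widetilde O\big(\sqrt{d^kT\ln N}+(d^kT)^{1/4}\sum_t(C\varepsilon_t)^k\big)$. Together with our lower bound, this shows that the best exponent of $T$ at accuracy $d^{-b}$ is $\frac12+\Theta(1/b)$. In tabular MDPs the simulator can be learned along the way. To our knowledge, this gives the first sublinear regret bound, polynomial in all parameters, that allows every transition of every episode to be perturbed by an amount independent of $T$.

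- (Section 4) In the stochastic setting, a simulator of fixed accuracy removes the superpolynomial barrier of Jia et al. (2023). As $b$ grows, the sample complexity approaches the rate known for exact simulators, up to a factor $H$.

- (Section 5) A deterministic simulator helps even when it is wrong several times per episode. It replaces $H$ in the exponent by the number of mispredicted steps, up to logarithms. We prove that no such statement holds for random simulators.

Our results are statistical. Like Exp4, the algorithms take time polynomial in $N$.

**Techniques.**

- We draw one deterministic MDP from the simulator and overwrite it along the trajectory actually observed. In this *planted* MDP we run least squares with a degree-$k$ polynomial kernel on paths. The lower-order terms in the simulator's error cancel, although the learner never estimates that error.

- We give zero estimated loss to policies that are poorly covered in the planted MDP. This error is optimistic, and it removes the need for forced exploration.

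- For coarse deterministic simulators, we expand the true dynamics over a binary tree of time intervals, so that each term can be measured in one episode.

- The lower bound for random simulators hides a good policy in the graph of a multilinear polynomial.

**Related work.** Jia et al. (2024) continue the study of Wei, Luo and Agarwal (2020) in realizable contextual bandits. For changing transitions, Yu and Mannor (2009), Lykouris et al. (2021) and Jin et al. (2023) obtain bounds that grow at least linearly with the total perturbation. Abbasi-Yadkori et al. (2013) show computational hardness. Schlisselberg, Lancewicki and Mansour (2026) allow arbitrary transitions at a fixed set of steps and pay exponentially in the size of that set.

For a fixed MDP, approximate models and value predictions have been studied in the tabular and low-rank cases (Feng, Yin and Yang, 2019; Golowich and Moitra, 2022; Wagenmaker et al., 2024). Voitovych et al. (2026) use simulators of the data in online prediction.

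We borrow several ideas. Evaluating all policies on one sampled MDP goes back to Kearns, Mansour and Ng (1999). The least-squares estimator comes from linear bandits (Dani, Hayes and Kakade, 2007), and our trimming step is a form of outlier removal (Blum et al., 1998; Dunagan and Vempala, 2004). Cancelling bias beyond first order is in the spirit of Robins et al. (2008). Exploring by switching policies at checkpoints appears in Kwon et al. (2024). Our first lower bound is a weak-signal variant of the lock of Tian et al. (2021), and the second uses the line restrictions of the sum-check protocol (Lund et al., 1992).

## 2 Problem Description and Lower Bounds

The states form finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$ of arbitrary size. There are $A$ actions, and the elements of $\mathcal Z_h=\mathcal S_h\times[A]$ are called *pairs*.

In episode $t$ the environment chooses a context $x_t$, a transition kernel $P_t$, a second kernel $\widehat P_t$ called the *simulator*, and a loss function $\ell_t\ge0$ with $\sum_h\max_{z\in\mathcal Z_h}\ell_t(z)\le1$. The learner receives $x_t$ and $\widehat P_t$. It then acts for $H$ steps under $P_t$, and sees only the states it visits and the losses it incurs. Its total loss is $L_t$.

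In the *adversarial* setting, the tuple $(x_t,P_t,\widehat P_t,\ell_t)$ may depend arbitrarily on earlier episodes. In the *stochastic* setting the tuples are i.i.d., which includes the case of one fixed MDP.

The learner competes with a class $\Pi$ of $N$ deterministic policies, each mapping a context and a state to an action. Let $V_t(\pi)$ be the expected total loss of $\pi$ in episode $t$. The regret and the simulator's error are
$$
\mathrm{Reg}=\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big(L_t-V_t(\pi)\big),\qquad
\varepsilon_t=\sum_{h<H}\max_{z\in\mathcal Z_h}\big\|P_t(\cdot|z)-\widehat P_t(\cdot|z)\big\|_1 .
$$
The case $H=1$ is the contextual bandit problem.

A *successor map* $G$ assigns to each pair in a layer $h<H$ a state of layer $h+1$. Given a context, each policy traces a path $\tau(\pi,G)$, which we view as a set of $H$ pairs. A pair is *reached* in $G$ if it lies on the path of some $\pi\in\Pi$.

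The *spanning capacity* (Jia et al., 2023) is the largest number of reached pairs in one layer, over all contexts and successor maps. We write $C$ for the spanning capacity or any known upper bound on it, and put $d=CH$. With $S$ states per layer one can take $C=SA$, but $C$ can be small when $S$ is enormous.

Our first question is:

**(Q1)** *Is regret $\mathrm{poly}(d,\ln N)\,T^{\alpha}$ with $\alpha<1$ possible when the simulator's error does not decrease with $T$?*

Section 3 answers yes. The following theorem limits the exponent. All lower bounds are proved in Appendix B.

**Theorem 1.** Let $k\ge1$, $A\ge3$ and $0<\varepsilon\le k$. There is a policy class with $H=k+1$, $C\le2A$ and $N=A^k$ such that every algorithm has
$$
\mathrm{Reg}\ge\tfrac1{20}\min\big\{(\varepsilon/k)^kT,\ \sqrt{A^kT}\big\}
$$
in some stochastic environment with $\varepsilon_t\le\varepsilon$ and a fixed, known loss function. Consequently, let $b>0$. If regret $O((d\ln N)^cT^\alpha)$ is achievable for all classes whenever $\varepsilon_t\le d^{-b}$, then $\alpha\ge\frac12+\frac1{4b+2}$.

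So a simulator of fixed accuracy never gives the exponent $\frac12$ with polynomial constants, even alongside a perfect loss predictor. The exponent also tends to $1$ as $b\to0$, so inverse polynomial accuracy is necessary for a positive answer to (Q1).

**Coarse simulators.** When $\varepsilon$ is small, the hard instances of Theorem 1 have very small gaps. One might hope that a modest goal needs only a modest simulator.

**(Q2)** *Does a simulator with constant error suffice to bring the average regret below a small constant?*

In general it does not.

**Theorem 2.** Let $m\ge2$ and let $q\ge m2^{m+1}$ be prime. There is a policy class with $H\le m2^m$, $C\le q^{m+2}$ and $\ln N\le2^m\ln q$ for which the following holds. For every $T\le\frac14\big(\frac q{m+1}\big)^{2^m-1}$, every algorithm has $\mathrm{Reg}\ge T/4$ in some stochastic environment with $\varepsilon_t\le m^24^{m+1}/q$.

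Fix $\varepsilon\in(0,1)$ and take $q$ between $m^24^{m+1}/\varepsilon$ and twice that value. Then $d=2^{O(m^2)}$, so regret stays linear for $\exp(\exp(\Omega(\sqrt{\ln d})))$ episodes. This exceeds every quasi-polynomial in $d$.

The construction needs a random simulator. For deterministic simulators, Section 5 shows that quasi-polynomially many episodes suffice. The exponent must still grow linearly with the error.

**Theorem 3.** For the class in Theorem 1 and every $T\le A^k$, every algorithm has $\mathrm{Reg}\ge T/20$ in some stochastic environment with a deterministic simulator and $\varepsilon_t\le2k$.

**Other notations.** We assume $H,T\ge2$ and $N\ge3$. The notation $\widetilde O$ hides logarithmic factors other than the displayed $\ln N$. For a path $\tau$ we write $\ell(\tau)=\sum_{z\in\tau}\ell(z)$.

## 3 Algorithms for Adversarial Environments

We run exponential weights over $\Pi$, as in Exp4 (Auer et al., 2002). The task is to estimate $V_t(\pi)$ for all $\pi$ from a single trajectory. Importance weighting of whole trajectories is unbiased, but its variance is exponential in $H$. Weighting by the simulator's occupancy measures avoids that variance, but its bias is of first order in $\varepsilon_t$.

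In a tabular MDP there is a natural way to interpolate. The value $V_t(\pi)$ is a polynomial in $P_t-\widehat P_t$, and truncating this polynomial gives a linear bandit with small misspecification. However, the dimension grows with the number of states, and misspecification is amplified by the square root of the dimension (Lattimore, Szepesvári and Weisz, 2020). This approach says nothing for large state spaces.

**Our solution.** Under a fixed successor map, the whole class reaches at most $d$ pairs. Degree-$k$ polynomials of the path then form a space of dimension at most $d^k$, whatever the number of states. We therefore fit a polynomial separately for each successor map. The learner does not see the real successor map, so it completes the part it observed with samples from the simulator.

---

**Algorithm 1: Exp4 with planted least squares**

**Parameters:** order $k\ge1$ and threshold $W\ge1$. Let $\gamma=(CT)^{-2}$ and let $Q_1$ be uniform on $\Pi$.

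For $t=1,\dots,T$:

1. Receive $x_t$ and $\widehat P_t$. Draw $\pi_t\sim Q_t$, run it, and observe its trajectory and $L_t$.
2. *Plant.* For each visited pair $z$ in a layer $h<H$, let $G(z)$ be the observed successor. For all other pairs in these layers, draw $G(z)\sim\widehat P_t(\cdot|z)$ independently.
3. Let $\phi(\pi)=\mathbf 1_{\tau(\pi,G)}^{\otimes k}$, where the indicator vector is indexed by the pairs reached in $G$.
4. *Trim.* Start from $U=\Pi$ and write $\Sigma=\gamma\,\mathrm{Id}+\sum_{\pi\in U}Q_t(\pi)\phi(\pi)\phi(\pi)^\top$. While some $\pi\in U$ has $\phi(\pi)^\top\Sigma^{-1}\phi(\pi)>W$, delete the first such policy in a fixed order and recompute $\Sigma$.
5. Let $c(\pi,\pi')=\phi(\pi)^\top\Sigma^{-1}\phi(\pi')\,\mathbf 1[\pi,\pi'\in U]$ and $\widehat V_t(\pi)=c(\pi,\pi_t)L_t$.
6. Set $Q_{t+1}(\pi)\propto Q_t(\pi)\exp(-\widehat V_t(\pi)/W)$.

---

Only reached pairs matter in Step 2, so an episode needs at most $d$ samples from the simulator.

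To see why the bias cancels, write $P_t=\widehat P_t+\Delta$. Given $\pi_t=\pi$, the map $G$ follows $P_t$ on the path of $\pi$ and $\widehat P_t$ elsewhere. Expanding the product, its probability is
$$
\mu_\pi(G)=\sum_I\nu_I(G)\,\mathbf 1[I\subseteq\tau(\pi,G)],\qquad
\nu_I(G)=\prod_{z\in I}\Delta(G(z)|z)\prod_{z\notin I}\widehat P_t(G(z)|z).\tag{1}
$$
Here $I$ ranges over sets of pairs in the layers $h<H$, and the products run over those layers.

The coefficient $\nu_I(G)$ is unknown, but it does not depend on $\pi$. For $|I|<k$, the product $\mathbf 1[I\subseteq\tau]\,\ell_t(\tau)$ is linear in $\phi$, so least squares transfers it from the played policy to every other retained policy. The terms with $|I|\ge k$ have total mass $O((C\varepsilon_t)^k)$. Trimming lowers the quantity being estimated for every policy, which favors the comparator, and it affects only a small fraction of $Q_t$. Appendix C.1 turns these observations into the following theorem.

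**Theorem 4.** If $C\varepsilon_t\le1$ for all $t$, then Algorithm 1 ensures
$$
\mathrm{Reg}=O\Big(W\ln N+\frac{d^kT\ln(CT)}W+\sqrt W\;\mathbb E\sum_{t=1}^T(C\varepsilon_t)^k\Big).
$$
The choice $W=\max\{1,\sqrt{d^kT/\ln N}\}$ gives
$$
\mathrm{Reg}=\widetilde O\Big(\sqrt{d^kT\ln N}+(d^kT)^{1/4}\;\mathbb E\sum_{t=1}^T(C\varepsilon_t)^k\Big).
$$

The algorithm does not need to know the errors. For $k=2$ the bound depends on the total squared error, the analogue of the quantity studied by Wei, Luo and Agarwal (2020). Letting $k$ grow logarithmically with $T$ answers (Q1).

**Corollary 5.** Let $b>3/2$ and suppose $\varepsilon_t\le d^{-b}$ for all $t$. With $k=\big\lceil\frac{3\ln T}{(4b-3)\ln d}\big\rceil$, Algorithm 1 ensures
$$
\mathrm{Reg}=\widetilde O\Big(\sqrt{d\ln N}\;T^{\frac12+\frac3{8b-6}}\Big).
$$

For example, $b=3$ gives $\widetilde O(\sqrt{d\ln N}\,T^{2/3})$. As $b\to\infty$, the excess of the exponent over $\frac12$ is within a factor $\frac32+o(1)$ of the lower bound in Theorem 1.

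**Version without a simulator.** Since the required accuracy does not depend on $T$, a tabular learner can build its own simulator at a one-time cost. It estimates each transition from the first few visits. Until a pair has been visited often enough, it treats the episode as ending there. Appendix C.2 proves the following.

**Theorem 6.** Suppose each layer has at most $S$ states. Let $d=(SA+1)H$ and $b>3/2$, and suppose
$$
\|P_t(\cdot|z)-P_{t'}(\cdot|z)\|_1\le\frac{d^{-b}}{2H}\qquad\text{for all }t,t',z.
$$
Then an algorithm that receives no simulator ensures
$$
\mathrm{Reg}=\widetilde O\Big(\sqrt{d\ln N}\;T^{\frac12+\frac3{8b-6}}+d^{2b+3}\Big).
$$

For the class of all deterministic maps from states to actions, $\ln N\le SH\ln A$. The total perturbation allowed here is linear in $T$, so the corruption bounds cited in Section 1 give linear regret.

## 4 Algorithms for Stochastic Environments

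In a stochastic environment, let $V(\pi)=\mathbb E V_t(\pi)$. The usual goal is a policy whose value is within $\delta$ of the best in $\Pi$.

For a fixed MDP, Jia et al. (2023) show that $\widetilde O(C\ln N/\delta^2)$ trajectories' worth of samples from an *exact* simulator suffice. They also show that online interaction alone admits no bound polynomial in $C$, $H$, $\ln N$ and $1/\delta$. Planning in an inexact simulator stops improving once $\delta$ is of the order of its error. Combining the inexact simulator with online interaction overcomes both limits.

**Theorem 7.** Fix $b>3/2$ and suppose $\varepsilon_t\le d^{-b}$ almost surely. For every $\delta\in(0,1)$ there is
$$
T=\widetilde O\Big(\big(d\ln N/\delta^2\big)^{1+\frac3{4b-6}}\Big)
$$
with the following property. Run Algorithm 1 as in Corollary 5, and draw $\widehat\pi$ uniformly from $\pi_1,\dots,\pi_T$. Then $\mathbb E V(\widehat\pi)\le\min_{\pi\in\Pi}V(\pi)+\delta$.

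The proof is in Appendix D. The theorem makes no realizability or low-rank assumption, and the bound does not involve the number of states.

## 5 Algorithms for Coarse Simulators

We now let the error be large, but assume that each $\widehat P_t$ is deterministic. Then $\varepsilon_t/2$ bounds the expected number of mispredicted steps in episode $t$. The positions of these steps are unknown and may change between episodes.

Least squares amplifies errors too much in this regime, so we explore explicitly. On an interval of steps, we imitate a policy by running one fixed policy that reaches the same state in the simulator. There are at most $C$ such states, so one random choice serves the whole class.

Splitting an interval into two halves changes this imitation by an amount proportional to the error inside the interval. Splitting down to single steps makes it exact. We obtain an expansion over a binary tree whose corrections have total size $O(\varepsilon\ln H)$. Terms with many more corrections than this are negligible, and each remaining term needs only a few policy switches.

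**Theorem 8.** Suppose every simulator is deterministic and $\varepsilon_t\le\varepsilon$. For every $\delta\in(0,1)$, there is an algorithm that ensures $\mathrm{Reg}\le\delta T$ in the adversarial setting whenever
$$
T\ge d^{\,O(\varepsilon\ln^2H+\ln H\ln(2/\delta))}\ln N.
$$

The algorithm and proof are in Appendix E. For constant $\delta<1/20$ and $\varepsilon\ge2$, the exponent matches Theorem 3 up to a factor $O(\ln^2H)$. Theorem 2 shows that the determinism assumption cannot be dropped.

Two gaps remain. We do not know the exact exponent between $\frac12+\frac1{4b+2}$ and $\frac12+\frac3{8b-6}$. We also do not know whether (Q1) has a positive answer when $0<b\le3/2$.

## Appendix A. Standard Inequalities

**Lemma 9 (exponential weights).** Let $Q_1$ be uniform on $\Pi$ and $Q_{t+1}(\pi)\propto Q_t(\pi)e^{-\eta g_t(\pi)}$, where $\eta|g_t(\pi)|\le1$. Then for every $\pi^*\in\Pi$,
$$
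\sum_t\Big(\sum_\pi Q_t(\pi)g_t(\pi)-g_t(\pi^*)\Big)\le\frac{\ln N}\eta+\eta\sum_t\sum_\pi Q_t(\pi)g_t(\pi)^2 .
$$

*Proof.* Let $Z_t=\sum_\pi Q_t(\pi)e^{-\eta g_t(\pi)}$. Then $\sum_t\ln Z_t\ge-\ln N-\eta\sum_tg_t(\pi^*)$. Bound each $\ln Z_t$ from above using $e^{-y}\le1-y+y^2$ for $|y|\le1$ and $\ln(1+y)\le y$. ∎

**Lemma 10 (Auer et al., 2002, proof of Theorem A.2).** Consider $n\ge2$ arms with Bernoulli losses. One uniformly random arm has mean $\frac12-g$ and the others have mean $\frac12$. The expected regret of any algorithm against the better arm is at least
$$
gT\Big(1-\frac1n-\frac12\sqrt{-\frac Tn\ln(1-4g^2)}\Big).
$$
In particular, it is at least $gT/5$ when $0<g\le\frac14\min\{1,\sqrt{n/T}\}$.

The last statement follows from $-\ln(1-4g^2)\le5g^2$ for $g\le\frac14$.

## Appendix B. Proofs for Lower Bounds

**Proof of Theorem 1.** Let $p=\varepsilon/k$ and $H=k+1$. The initial state is $+1$, and every later layer is $\{-1,+1\}$. The only loss is $(1-s_H)/2$, incurred in the last layer. The class $\Pi$ consists of the $A^k$ fixed action sequences for the first $k$ steps, followed by a fixed last action. Thus $C\le2A$. The simulator always chooses the next state uniformly.

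Put $g=\frac14\min\{p^k,\sqrt{A^k/T}\}$ and $\kappa=2g/p^k\le\frac12$. Draw a secret $a^*\in[A]^k$ uniformly. In each episode, draw fresh signs $\theta_h(a)$, for $h\le k$ and $a\in[A]$, with probability mass function
$$
2^{-kA}\Big(1+\kappa\prod_{h\le k}\theta_h(a_h^*)\Big).
$$
The real transition is $s_{h+1}=s_h\xi_h$, where the sign $\xi_h$ has mean $p\,\theta_h(a_h)$. Each layer has error $p$, so $\varepsilon_t=\varepsilon$.

Condition on the past episodes and on the learner's internal randomness, so that $a_h$ is a function of $\xi_1,\dots,\xi_{h-1}$. A nonempty product of distinct signs $\theta_h(a)$ has mean zero unless it is $\prod_h\theta_h(a_h^*)$, which has mean $\kappa$. Hence the probability of $(\xi_1,\dots,\xi_k)$ is
$$
\mathbb E_\theta\prod_{h\le k}\frac{1+p\,\xi_h\theta_h(a_h)}2
=2^{-k}\Big(1+2g\,\mathbf 1[(a_1,\dots,a_k)=a^*]\prod_h\xi_h\Big).
$$
So $\xi_1,\dots,\xi_{k-1}$ are uniform whatever $a^*$ is. Given them, the loss is Bernoulli with mean $\frac12-g\,\mathbf 1[(a_1,\dots,a_k)=a^*]$, and it determines $\xi_k$. An episode is therefore one pull in the bandit problem of Lemma 10 with $n=A^k$. The average regret over $a^*$ is at least $gT/5$, which proves the first claim.

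For the second claim, fix $k$ and take $\varepsilon=(2A(k+1))^{-b}$ and $T=\lceil A^k(k/\varepsilon)^{2k}\rceil$. As $A\to\infty$, we have $T=\Theta(A^{k(1+2b)})$, and the lower bound is $\Omega(A^{k(1+b)})$. Since $d\ln N=O(A\ln A)$, the assumed upper bound forces
$$
c+\alpha k(1+2b)\ge k(1+b).
$$
Letting $k\to\infty$ gives $\alpha\ge\frac{1+b}{1+2b}=\frac12+\frac1{4b+2}$. ∎

**Proof of Theorem 2.** Let $n=2^m-1$ and $H=mn+1$, so that $q\ge2H$.

*The simulator.* A state is $(u,v)\in\mathbb F_q^m\times\mathbb F_q$, the initial state is $(0,0)$, and the actions are the elements of $\mathbb F_q$. Thus $C\le q^{m+2}$. At step $h$, let $i\in[m]$ satisfy $i\equiv h\pmod m$. On action $a$, the simulator draws $r\in\mathbb F_q$ uniformly and moves to $(u+re_i,\ v+ra)$.

*The policies.* Let $\mathcal F$ be the $n$-dimensional space of multilinear polynomials on $\mathbb F_q^m$ with zero constant term. For $f\in\mathcal F$, the policy $\pi_f$ plays $a=\partial_if(u)$. There are at most $q^n$ such policies.

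Draw a secret $f\in\mathcal F$ uniformly. Call a state *good* if $v=f(u)$. Call a pair *correct* if its state is good and $a=\partial_if(u)$. By multilinearity,
$$
f(u+re_i)=f(u)+r\,\partial_if(u).
$$
A correct pair therefore always leads to a good state. An incorrect pair leads to a good state for at most one value of $r$.

*The real dynamics.* In each episode draw independent variables $w_1,\dots,w_{H-1}$, each equal to $2H$ with probability $\frac1{2H}$ and to $0$ otherwise. Suppose an incorrect pair in layer $h$ has a value of $r$ leading to a good state. Give that value probability $w_h/q$, and spread the remaining probability evenly over the other values. All other pairs follow the simulator.

The error in layer $h$ is at most $2|w_h-1|/q\le4H/q$. Hence $\varepsilon_t\le4H^2/q\le m^24^{m+1}/q$.

The only loss is in the last layer. It is $0$ if the state is good and all the $w_h$ are zero, and it is $1$ otherwise. The policy $\pi_f$ visits only good states, so its expected loss is $1-(1-\frac1{2H})^{H-1}\le\frac12$.

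*The learner.* Consider an auxiliary run with the real dynamics in which the learner is always told that its loss is $1$. It agrees with the actual run until the first zero loss. Each $w_h$ has mean $1$ and affects only step $h$ of one episode. The transitions in the auxiliary run therefore have exactly the simulator's law, and the whole run is independent of $f$.

A zero loss requires all the $w_h$ to vanish. In that case no incorrect pair leads to a good state, so every visited state must be good.

Let $u^1,\dots,u^n$ be the first components of the states in layers $1+m,\dots,1+nm$ of one auxiliary episode. They are independent and uniform in $\mathbb F_q^m$. Let $R$ be the rank of the corresponding $n$ evaluation functionals on $\mathcal F$. Given the trajectory, all these states are good with probability at most $q^{-R}$.

For each $j\le n$, some nonzero polynomial in $\mathcal F$ vanishes at $u^1,\dots,u^{j-1}$. If $u^j$ does not increase the rank, this polynomial also vanishes at $u^j$. By the Schwartz–Zippel lemma, that has conditional probability at most $m/q$. Therefore
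$$
\mathbb E\,q^{-R}\le\Big(\frac mq+\frac1q\Big)^n .
$$
By a union bound and the assumption on $T$, the learner ever sees a zero loss with probability at most $\frac14$. Its expected total loss is thus at least $3T/4$, while that of $\pi_f$ is at most $T/2$. Some $f$ attains the resulting average regret of at least $T/4$. ∎

**Proof of Theorem 3.** Use the environment of Theorem 1 with $p=1$, and let the simulator be the deterministic map $s_{h+1}=s_h$. Each of the $k$ layers has error at most $2$. The simulator does not depend on $a^*$, so the same argument gives $\mathrm{Reg}\ge\frac1{20}\min\{T,\sqrt{A^kT}\}=T/20$. ∎

## Appendix C. Omitted Details for Adversarial Environments

### C.1 Proofs of Theorem 4 and Corollary 5

In the next three lemmas we fix an episode, condition on the past and on $(x_t,P_t,\widehat P_t,\ell_t)$, and drop the index $t$. Put
$$
D=d^k,\qquad\lambda=\ln(1+1/\gamma),\qquad\rho=C\varepsilon\le1,
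$$
and let $\varepsilon_{(h)}$ be the contribution of layer $h$ to $\varepsilon$. The objects in Steps 3–5 are functions of $G$ and do not otherwise depend on the played policy. We denote them by $\phi_G$, $U_G$ and $c_G$.

**Lemma 11.** For every successor map $G$:

(a) $Q(\Pi\setminus U_G)\le D\lambda/W$.

(b) For all $\pi,\pi'$ we have $|c_G(\pi,\pi')|\le W$, and for all $\pi$ we have $\sum_{\pi'}Q(\pi')c_G(\pi,\pi')^2\le W$.

(c) $\sum_{\pi,\pi'}Q(\pi)Q(\pi')c_G(\pi,\pi')^2\le D$.

(d) For $\pi\in U_G$, $\ \big\|\sum_{\pi'}Q(\pi')c_G(\pi,\pi')\phi_G(\pi')-\phi_G(\pi)\big\|_\infty\le\sqrt{\gamma W}$.

*Proof.* Between $H$ and $d$ pairs are reached, so the features have dimension $n\in[H^k,D]$. Also $\|\phi(\pi)\|_2^2=H^k$. By the AM–GM inequality for eigenvalues, the initial matrix satisfies
$$
\ln\det(\Sigma/\gamma)\le n\ln\Big(1+\frac{H^k}{\gamma n}\Big)\le D\lambda .
$$
Deleting $\pi$ multiplies the determinant by $1-Q(\pi)\phi(\pi)^\top\Sigma^{-1}\phi(\pi)\le e^{-WQ(\pi)}$. Since $\det(\Sigma/\gamma)\ge1$ throughout, (a) follows.

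Now let $\Sigma$ be the final matrix. For $\pi\in U_G$ put $u(\pi)=\phi(\pi)^\top\Sigma^{-1}\phi(\pi)\le W$. The Cauchy–Schwarz inequality gives $|c_G|\le W$. Moreover,
$$
\sum_{\pi'}Q(\pi')c_G(\pi,\pi')^2=\phi(\pi)^\top\Sigma^{-1}(\Sigma-\gamma\,\mathrm{Id})\Sigma^{-1}\phi(\pi)\le u(\pi).
$$
This proves (b), since $c_G(\pi,\cdot)=0$ for $\pi\notin U_G$. It also proves (c), because
$$
\sum_{\pi\in U_G}Q(\pi)u(\pi)=\mathrm{tr}\big(\Sigma^{-1}(\Sigma-\gamma\,\mathrm{Id})\big)\le D .
$$
Finally, the vector in (d) equals $-\gamma\Sigma^{-1}\phi(\pi)$. Since $\Sigma\succeq\gamma\,\mathrm{Id}$, its squared Euclidean norm is at most $\gamma u(\pi)\le\gamma W$. ∎

Recall $\mu_\pi$ and $\nu_I$ from Eq. (1), and define
$$
\omega(I,G)=|\nu_I(G)|\;\mathbf 1\big[I\subseteq\tau(\pi,G)\text{ for some }\pi\in\Pi\big],\qquad
\omega(G)=\sum_I\omega(I,G).
$$
By Eq. (1), $\mu_\pi(G)\le\omega(G)$ for every $\pi\in\Pi$.

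**Lemma 12.** For every $j\ge0$,
$$
\sum_{|I|=j}\sum_G\omega(I,G)\le\frac{\rho^j}{j!}.
$$
Hence $\sum_G\omega(G)\le e$, and the terms with $|I|\ge k$ sum to at most $e\rho^k$.

*Proof.* A subset of a path has at most one pair per layer. Fix layers $h_1<\dots<h_j<H$. Let $R_h(G)$ be the set of reached pairs in layer $h$. It has at most $C$ elements and depends only on the restriction of $G$ to earlier layers.

We bound the sum of $|\nu_{\{z_1,\dots,z_j\}}(G)|$ over all $G$ and all $z_i\in R_{h_i}(G)$, summing out one layer at a time from the last to the first. In a layer outside $\{h_1,\dots,h_j\}$, the factors form a product of probability distributions and sum to $1$. In layer $h_i$, with the earlier layers fixed, summing over $z_i$ and over the values of $G$ on that layer gives
$$
\sum_{z\in R_{h_i}(G)}\|\Delta(\cdot|z)\|_1\le C\varepsilon_{(h_i)}.
$$
These bounds hold uniformly in the earlier layers, so the sum is at most $\prod_iC\varepsilon_{(h_i)}$. Summing over the choice of layers gives at most $\big(\sum_hC\varepsilon_{(h)}\big)^j/j!$. The last two claims use $\rho\le1$. ∎

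Define the trimmed value
$$
\widetilde V(\pi)=\sum_G\mu_\pi(G)\,\mathbf 1[\pi\in U_G]\,\ell(\tau(\pi,G)).
$$

**Lemma 13.**

(a) $\widetilde V(\pi)\le V(\pi)$ for all $\pi$, and $\sum_\pi Q(\pi)\big(V(\pi)-\widetilde V(\pi)\big)\le eD\lambda/W$.

(b) $\mathbb E\sum_\pi Q(\pi)\widehat V(\pi)^2\le eD$.

(c) $|\mathbb E\widehat V(\pi)-\widetilde V(\pi)|\le e\sqrt W\,(1/T+2\rho^k)$ for all $\pi$.

*Proof.* (a) Under $\mu_\pi$, the path $\tau(\pi,G)$ is distributed as a real trajectory of $\pi$. So $V(\pi)=\sum_G\mu_\pi(G)\ell(\tau(\pi,G))$. Every path has loss in $[0,1]$. This gives the first claim, and also
$$
\sum_\pi Q(\pi)\big(V(\pi)-\widetilde V(\pi)\big)\le\sum_G\omega(G)\,Q(\Pi\setminus U_G)\le eD\lambda/W
$$
by Lemmas 11(a) and 12.

(b) The played policy $\pi'$ and the map $G$ have joint probability $Q(\pi')\mu_{\pi'}(G)\le Q(\pi')\omega(G)$. The observed loss is at most $1$. Now apply Lemmas 11(c) and 12.

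(c) Let $f_{I,G}(\pi)=\mathbf 1[I\subseteq\tau(\pi,G)]\,\ell(\tau(\pi,G))\in[0,1]$. The observed loss equals $\ell(\tau(\pi',G))$ when $\pi'$ is played. Substituting Eq. (1) into both $\mathbb E\widehat V(\pi)$ and $\widetilde V(\pi)$ gives
$$
\mathbb E\widehat V(\pi)-\widetilde V(\pi)=\sum_{I,G}\nu_I(G)\Big[\sum_{\pi'}Q(\pi')c_G(\pi,\pi')f_{I,G}(\pi')-\mathbf 1[\pi\in U_G]f_{I,G}(\pi)\Big].
$$
The bracket vanishes if $\pi\notin U_G$, or if $I$ lies on no path in $G$. In the remaining terms, $|\nu_I(G)|=\omega(I,G)$.

Suppose $|I|<k$. Then
$$
f_{I,G}(\pi')=\sum_{z\text{ reached in }G}\ell(z)\,\mathbf 1\big[I\cup\{z\}\subseteq\tau(\pi',G)\big].
$$
The set $I\cup\{z\}$ consists of between $1$ and $k$ reached pairs, so each indicator is a coordinate of $\phi_G(\pi')$. The coefficients sum to at most $C\sum_h\max_{z\in\mathcal Z_h}\ell(z)\le C$. By Lemma 11(d), the bracket has absolute value at most $C\sqrt{\gamma W}=\sqrt W/T$.

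Suppose $|I|\ge k$. By Lemma 11(b) and the Cauchy–Schwarz inequality, the bracket has absolute value at most $\sqrt W+1\le2\sqrt W$.

Summing the two cases with Lemma 12 proves (c). ∎

**Proof of Theorem 4.** By Lemma 11(b), $|\widehat V_t(\pi)|\le W$, so Lemma 9 applies with $\eta=1/W$. Together with Lemma 13(b), it gives for every $\pi^*\in\Pi$
$$
\mathbb E\sum_t\Big(\sum_\pi Q_t(\pi)\widehat V_t(\pi)-\widehat V_t(\pi^*)\Big)\le W\ln N+\frac{eDT}W .
$$
Use Lemma 13(c) to replace $\widehat V_t$ by $\widetilde V_t$ in both terms, and then Lemma 13(a) to replace $\widetilde V_t$ by $V_t$. Since $\mathbb EL_t=\mathbb E\sum_\pi Q_t(\pi)V_t(\pi)$, we obtain
$$
\mathrm{Reg}\le W\ln N+\frac{e(1+\lambda)DT}W+2e\sqrt W\Big(1+2\,\mathbb E\sum_t(C\varepsilon_t)^k\Big).
$$
This is the first bound. If $DT\ge\ln N$, the second follows by substituting $W$. Otherwise $\mathrm{Reg}\le T\le\sqrt{DT\ln N}$. ∎

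**Proof of Corollary 5.** The choice of $k$ gives $T^{3/(4b-3)}\le D\le d\,T^{3/(4b-3)}$. Also $C\varepsilon_t\le d^{1-b}\le1$, so $(C\varepsilon_t)^k\le D^{1-b}$. The error term in Theorem 4 is therefore at most
$$
(DT)^{1/4}\,T\,D^{1-b}=\sqrt{DT}\cdot T^{3/4}D^{-(4b-3)/4}\le\sqrt{DT}.
$$
Hence $\mathrm{Reg}=\widetilde O(\sqrt{DT\ln N})$, and the upper bound on $D$ gives the claim. ∎

### C.2 Proof of Theorem 6

Let $\sigma=d^{-b}/(2H)$ and $n=\lceil2(S+\ln(SAHT))/\sigma^2\rceil$. A pair in a layer $h<H$ is *known* in episode $t$ if it was visited at least $n$ times before that episode.

*The algorithm.* Add a zero-loss state $\bot$ to each layer after the first, and let all policies play action $1$ there. The spanning capacity is at most $SA+1$.

Define a truncated MDP for episode $t$, in which known pairs follow $P_t$ and all other pairs lead to $\bot$. Define a simulator in the same way, using at each known pair the empirical distribution of its first $n$ observed successors. Run Algorithm 1 on the truncated MDPs with the parameters of Corollary 5. To obtain a truncated trajectory, run $\pi_t$ in the real MDP and cut its trajectory after the first unknown pair.

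*Accuracy.* Fix a pair $z$ and a subset $B$ of the next layer. Over the first $n$ visits to $z$, the variables $\mathbf 1[\text{successor}\in B]-P_t(B|z)$ are martingale differences, each with range of length $1$. By the Azuma–Hoeffding inequality, their sum exceeds $n\sigma/2$ with probability at most $e^{-n\sigma^2/2}$.

Take a union bound over at most $2^S$ subsets and $SAH$ pairs. With probability at least $1-1/T$, every empirical distribution used is within $\sigma$ in $\ell_1$ of the average of the kernels that generated it. By assumption, that average is within $\sigma$ of every $P_t(\cdot|z)$. On this event the simulator has error at most $2H\sigma=d^{-b}$ in every truncated MDP.

*Regret.* Call an episode a *failure* if its simulator has error above $d^{-b}$. Whether this happens is determined before the learner acts in that episode. For the analysis, replace the truncated MDP by the simulator with zero losses from the first failure onward. This is a valid adversarial environment, so Corollary 5 applies to it. The two runs agree until the first failure, which occurs with probability at most $1/T$ and therefore costs at most $1$ in expected regret.

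Truncation and replacement never increase the loss of a comparator. Before the first failure, the learner's loss changes only in episodes that visit an unknown pair, and then by at most $1$. There are at most $SAHn$ such episodes, and
$$
SAHn=\widetilde O(S^2AH^3d^{2b})=\widetilde O(d^{2b+3}).
$$
Adding these costs to the bound of Corollary 5 proves the theorem. ∎

## Appendix D. Omitted Details for Stochastic Environments

**Proof of Theorem 7.** The distribution $Q_t$ depends only on earlier episodes. So $\pi_t$ is independent of the $t$-th tuple, and $\mathbb EL_t=\mathbb EV(\pi_t)$. By Corollary 5,
$$
\mathbb EV(\widehat\pi)-\min_{\pi\in\Pi}V(\pi)=\frac{\mathrm{Reg}}T=\widetilde O\Big(\sqrt{d\ln N}\;T^{-\frac{4b-6}{8b-6}}\Big).
$$
This is at most $\delta$ for some $T=\widetilde O\big((d\ln N/\delta^2)^{\frac{4b-3}{4b-6}}\big)$, and $\frac{4b-3}{4b-6}=1+\frac3{4b-6}$. ∎

## Appendix E. Omitted Details for Coarse Simulators

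Let
$$
\Lambda=\lceil\log_2H\rceil,\qquad k=\lceil6\varepsilon\Lambda+\log_2(8/\delta)\rceil,\qquad\Gamma=H(2H)^kC^{k(\Lambda+1)}.
$$
We first fix an episode and drop the index $t$. An *interval* $J$ consists of the steps from a layer $i$ to a layer $j>i$, and $\varepsilon_J$ is the sum of the layer errors over these steps. Let $K_J^\pi$ and $\widehat K_J^\pi$ be the real and simulated transition matrices of $\pi$ over $J$. For a matrix, $\|\cdot\|$ denotes the largest $\ell_1$ norm of a row. This norm is submultiplicative.

**Probes.** A *probe* of $J$ starts from the current state $s\in\mathcal S_i$ and produces a weight $w^\pi$ for every $\pi\in\Pi$.

- If $J$ is a single step, play uniformly among the $n$ distinct actions that $\Pi$ takes at $s$. Set $w^\pi=n$ if the action played is that of $\pi$, and $w^\pi=0$ otherwise.

- If $J$ is longer, list the $n$ states of layer $j$ that policies in $\Pi$ reach from $s$ in the simulator. Choose one uniformly as the target, and run the first policy in $\Pi$ that reaches it in the simulator. Set $w^\pi=n$ if the target is both the real final state and the simulated final state of $\pi$, and $w^\pi=0$ otherwise.

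In both cases $n\le C$. To see this, take the successor map that sends every pair of layer $i-1$ to $s$ (when $i>1$) and follows the simulator afterwards.

Define
$$
B_J^\pi(s,s')=\mathbb E\big[w^\pi\,\mathbf 1[\text{the probe ends at }s']\big].
$$
For a single step, $B_J^\pi=K_J^\pi$. For a longer interval, row $s$ of $B_J^\pi$ is supported on the simulated final state of $\pi$. Its entry there is the real probability that the chosen policy reaches that state, which lies in $[1-\varepsilon_J/2,1]$. Thus in both cases
$$
\|B_J^\pi\|\le1,\qquad\|B_J^\pi-\widehat K_J^\pi\|\le\varepsilon_J.
$$
If $J$ is split into consecutive intervals $J'$ and $J''$, put $R_J^\pi=B_{J'}^\pi B_{J''}^\pi-B_J^\pi$. Since $\widehat K_J^\pi=\widehat K_{J'}^\pi\widehat K_{J''}^\pi$,
$$
\|R_J^\pi\|\le\varepsilon_{J'}+\varepsilon_{J''}+\varepsilon_J=2\varepsilon_J.\tag{2}
$$

**The tree expansion.** For $2\le h\le H$, split the interval $J_h$ from layer $1$ to layer $h$ by a balanced binary tree whose leaves are single steps. Every step lies in at most $\Lambda$ internal nodes.

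Let $\mathcal J$ be a family of pairwise disjoint internal nodes. Its members, together with the maximal nodes that share no step with any member, partition $J_h$. Let $M_{\mathcal J}^\pi$ be the product, in time order, of $R_J^\pi$ for the members and $B_J^\pi$ for the other parts. In particular, $M_\emptyset^\pi=B_{J_h}^\pi$.

**Lemma 14.** For every $\pi\in\Pi$,
$$
K_{J_h}^\pi=\sum_{\mathcal J}M_{\mathcal J}^\pi,\qquad\sum_{|\mathcal J|\ge k}\|M_{\mathcal J}^\pi\|\le\frac\delta8 .
$$

*Proof.* We prove the identity for every subtree, by induction. At a leaf it states that $K_J^\pi=B_J^\pi$. At an internal node $J$, multiply the expansions of its children $J'$ and $J''$. The term in which both families are empty is
$$
B_{J'}^\pi B_{J''}^\pi=B_J^\pi+R_J^\pi,
$$
which accounts for the families $\emptyset$ and $\{J\}$. Every other term corresponds to the union of the two families, and each remaining family arises exactly once.

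By Eq. (2), the norms $\|R_J^\pi\|$ of all internal nodes sum to at most $2\varepsilon\Lambda$. Therefore
$$
\sum_{|\mathcal J|\ge k}\|M_{\mathcal J}^\pi\|\le\sum_{j\ge k}\frac{(2\varepsilon\Lambda)^j}{j!}\le2^{-k}e^{4\varepsilon\Lambda}\le\frac\delta8,
$$
where the last step uses $6\ln2>4$. ∎

**Lemma 15.** One episode suffices to produce estimates $g(\pi)$, simultaneously for all $\pi\in\Pi$, with $|g(\pi)|\le\Gamma$ and $|\mathbb Eg(\pi)-V(\pi)|\le\delta/8$.

*Proof.* For each $h\ge2$ and each family with $|\mathcal J|<k$, expand every factor $R_J^\pi$ into its two terms. This writes $M_{\mathcal J}^\pi$ as a signed sum of at most $2^k$ products of $B$-matrices, each indexed by a partition of $J_h$ into intervals. Collect the resulting triples (layer, sign, partition) in a list $\mathcal L$, keeping repetitions. Add one entry for $h=1$, with a positive sign and the empty partition. The list does not depend on $\pi$. There are at most $H^k$ families for each layer, so $|\mathcal L|\le H(2H)^k$.

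We next count the intervals in a partition. If $\mathcal J$ is empty, there is one. Otherwise, each member contributes at most two. Every other part is a child of a proper ancestor of some member, and each such ancestor has at most one child of this kind. A member has at most $\Lambda-1$ proper ancestors. A partition therefore has at most $\max\{1,(k-1)(\Lambda+1)\}\le k(\Lambda+1)-1$ intervals.

Choose an entry of $\mathcal L$ uniformly, and probe its intervals in order. In layer $h$, choose an action as in a single-step probe and observe its loss $\ell(z_h)$. Finish the episode arbitrarily, and set
$$
g(\pi)=|\mathcal L|\cdot\mathrm{sign}\cdot\ell(z_h)\prod w^\pi .
$$
The product has at most $k(\Lambda+1)$ weights, each at most $C$. Hence $|g(\pi)|\le\Gamma$.

Let $\ell_h^\pi$ be the vector of losses of $\pi$'s actions at the states of layer $h$. By the Markov property, consecutive probes multiply their $B$-matrices in expectation, so
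$$
\mathbb Eg(\pi)=\ell_1^\pi(s_1)+\sum_{h\ge2}\sum_{|\mathcal J|<k}\big(M_{\mathcal J}^\pi\,\ell_h^\pi\big)(s_1).
$$
By Lemma 14, the same expression summed over all families equals $V(\pi)$. The difference is at most $\frac\delta8\sum_h\max_{z\in\mathcal Z_h}\ell(z)\le\frac\delta8$ in absolute value. ∎

**Proof of Theorem 8.** Let $p=\delta/4$ and $\eta=\delta p/(4\Gamma^2)$, and run exponential weights with rate $\eta$. In each episode, with probability $p$ use Lemma 15 and update with $g_t=g/p$. Otherwise play $\pi_t\sim Q_t$ and update with $g_t=0$.

We have $\eta|g_t(\pi)|\le1$. Given the past and the episode's tuple, $g_t(\pi)$ has second moment at most $\Gamma^2/p$, and its mean is within $\delta/8$ of $V_t(\pi)$. Exploration costs at most $pT$ in expectation. Lemma 9 therefore gives
$$
\mathrm{Reg}\le pT+\frac{\ln N}\eta+\frac{\eta\Gamma^2T}p+2\cdot\frac\delta8\,T=\frac{3\delta T}4+\frac{16\Gamma^2\ln N}{\delta^2}.
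$$
This is at most $\delta T$ once $T\ge64\Gamma^2\ln N/\delta^3$. Since $1/\delta\le2^k$ and $d\ge2$, the threshold is $d^{O(k\Lambda)}\ln N$. Finally, $k\Lambda=O(\varepsilon\ln^2H+\ln H\ln(2/\delta))$. ∎
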